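# Authorship Attribution with Many Accounts: The Competitive Sample Complexity of Testing Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ words are sampled from a collection of texts, each tagged with the account that wrote it, and that we must decide whether all accounts share one word distribution. This is a test of independence in a table that may have far more cells than observations. We compare universal tests with an oracle that knows the alternative and has unlimited computing power, but may not use the names of words or accounts. We allow an arbitrary countable vocabulary and up to $K$ accounts, each of probability at least $1/n$. We prove that matching the oracle takes $n^{7/6}\min\{K,n^{1/3}\}^{1/2}$ observations, up to logarithmic factors. The cost therefore stops growing at $K=n^{1/3}$, where it is $n^{4/3}$. It is attained by a polynomial-time test based on pooled occupancy probabilities and repeated cells.

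**Keywords:** occupancy probabilities, missing mass, authorship attribution, sparse contingency tables, competitive testing

## 1 Introduction

Deciding whether several accounts are run by one author is difficult because the vocabulary is unknown and most words are rare. Turing's approach to such data is to group words by how often they have been seen and to study the total probability of each group, called an occupancy probability. Chang, Grabchak and Zhang (2025) base a method of authorship attribution on this idea. They compute *detecting points*, the shares of one text that fall on words seen exactly $r$ times in another, and compare them with confidence intervals around Turing's estimator.

With many accounts, this summary appears to discard a great deal. The data form a bipartite graph between words and accounts. Differences between authors could show up as cycles, communities, or small hidden subgraphs, none of which is an occupancy statistic. We ask how much a procedure could gain by knowing exactly what to look for.

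We make three contributions. First, we determine, up to logarithms, the sample size at which one test detects every alternative that a tailored, label-invariant test detects with $n$ observations. Second, we attain this size by combining pooled detecting points with counts of repeated cells. Third, we give conditions, involving only sums of squares, under which no invariant test can tell a sparse table from an independent one.

Section 2 reviews earlier work. Section 3 states the main theorem, Section 4 describes the test, and Section 5 contains a discussion. Appendix A gives the conditions for indistinguishability, and Appendix B gives the proofs.

## 2 Literature Review

Turing's estimator was published by Good (1953). Testing independence on large alphabets was initiated by Batu et al. (2001), and Diakonikolas and Kane (2016) found its worst-case sample complexity for given alphabet sizes and a given $\ell_1$ distance. Lam-Weil, Carpentier and Sriperumbudur (2022) give distribution-dependent rates for two samples. These results do not compare a test with the best test for each individual alternative.

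That comparison is due to Acharya et al. (2011, 2012), whose work is the closest to ours. For two samples, the second paper shows that $\tilde O(n^{3/2})$ observations suffice to match the best invariant test on $n$ observations, and that $\tilde\Omega(n^{7/6})$ are necessary. Blanc, Canonne and Waingarten (2025) study a similar benchmark for uniformity. In these problems an invariant test sees only frequencies of frequencies. With a growing number of accounts it sees an unlabeled graph, and we know of no earlier competitive bound in this setting.

Several of our tools have precedents. Squared-distance tests within groups of similar probabilities appear in Batu et al. (2001) and Diakonikolas and Kane (2016); see also Chan et al. (2014). Grouping counts on a square-root scale, which yields about $n^{1/3}$ groups, is familiar from the study of profiles (Hao and Orlitsky 2020). Lemma 1 is in the spirit of exact simulation from a discrete summary (Li and El Gamal 2017). Indistinguishability of unlabeled samples is studied by Valiant (2011) and Han and Niles-Weed (2024), and the role of cycles in sparse graphs by Mossel, Neeman and Sly (2015). Our lower bound extends the well-separated probabilities of Acharya et al. (2012) to both margins and uses the mixture method of Ingster and Suslina (2003).

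## 3 Testing Against an Oracle

Let $\mathcal A$ and $\mathcal J$ be countably infinite sets of words and accounts. We call an element of either set a *letter*. We observe independent pairs from a distribution $P=\{P_{ij}\}$ on $\mathcal A\times\mathcal J$. Write $P_{\cdot j}=\sum_iP_{ij}$ and $P(i\mid j)=P_{ij}/P_{\cdot j}$. The accounts share a word distribution exactly when $P$ is a product distribution.

Let $\mathcal P_{n,K}$ contain those $P$ for which at most $K$ of the $P_{\cdot j}$ are positive and each positive one is at least $1/n$. Thus each account is expected to contribute at least one of $n$ words. Nothing is assumed about the word probabilities or the form of the dependence.

A possibly randomized test is *valid* if it rejects with probability at most $1/3$ under every product distribution. It is *invariant* if it is unchanged by permutations of $\mathcal A$ and of $\mathcal J$. We call $P$ *$n$-detectable* if some valid invariant test on $n$ observations rejects with probability at least $2/3$ under $P$. This test, the oracle, may be designed for $P$.

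Let $m^*(n,K)$ be the least $m$ for which a single valid test on $m$ observations has power at least $2/3$ against every $n$-detectable $P\in\mathcal P_{n,K}$.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $2\le K\le n$,*
$$
c\,n^{7/6}\min\{K,n^{1/3}\}^{1/2}\le m^*(n,K)\le n^{7/6}\min\{K,n^{1/3}\}^{1/2}\log^Cn .
$$
*The upper bound is attained by a polynomial-time test whose two error probabilities are at most $1/n$.*

To interpret the rate, note that frequencies let the oracle distinguish about $n^{1/3}$ kinds of words and $\min\{K,n^{1/3}\}$ kinds of accounts. It knows the direction of the dependence between these kinds. Not knowing the direction costs the square root of the dimension. The substance of the upper bound is that all other features of the graph together give the oracle no larger advantage.

The ordinary chi-squared statistic does not achieve this. Take $n$ words and $n$ accounts, each at two frequency levels, with an association of size $n^{-1/2}$ between the levels. With $m$ observations, the mean of that statistic moves by order $m/n$, while its null standard deviation has order $n$.

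## 4 Authorship Attribution with Many Accounts

Set $B=n^{1/3}$ and fix a large absolute constant $\kappa$. Let $L$ be the power of two for which
$$
\delta:=\sqrt{B\min\{K,B\}}\,/L\in\left(\tfrac12\log^{-\kappa}n,\ \log^{-\kappa}n\right].
$$
We write $x\lesssim y$ if $x\le y\log^Cn$ for large $n$, where $C$ does not depend on $\kappa$. We write $x\asymp y$ if this holds in both directions.

We first pool counts without losing the ability to simulate a smaller sample. Given an integer $w\ge0$, draw $d\sim\mathrm{Bin}(w,1/2)$ and put $\alpha=\lfloor\sqrt w\rfloor$ and $\beta=\lfloor\sqrt d\rfloor$. From $w-\beta^2$ items, of which $w-\alpha^2$ are marked, draw $d-\beta^2$ without replacement. Let $\gamma$ be the number of marked items drawn. We call $c=(\alpha,\beta,\gamma)$ a *color* of $w$.

**Lemma 1.** *The conditional distribution $Q_c$ of $d$ given $c$ does not depend on $w$. With probability at least $1-n^{-10}$, the color lies in a set of $O(\log^2n)$ values determined by $\alpha$.*

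One round of the test has four steps, and every sample in it is taken from unused data.

**Step 1: accounts.** Take a pilot sample of size $\mathrm{Pois}(n\log^2n)$ and discard the accounts absent from it. Let $b_j$ be the count of account $j$, rounded up to a power of two, and set $q_j=b_j/\sum_lb_l$. Color the account counts of a second pilot of size $\mathrm{Pois}(4n)$. Accounts with the same $b_j$ and color form a *class*. If $K\le B$, each account instead forms its own class.

A *balanced sample* consists of $\mathrm{Pois}(Lb_j)$ observations from each account $j$. Under independence, the account of each occurrence of a word in such a sample has distribution $q$.

**Step 2: words.** Draw a balanced sample, the *corpus*. Let $W_i$ be the count of word $i$ and let $S=\{i:W_i\ge2\}$.

The other words are replaced by one artificial word $0$, which represents the missing mass. To obtain its occurrences, draw another balanced sample, together with auxiliary Poisson processes that each produce one balanced sample per unit time. Retain the $t$th occurrence of $i\notin S$ if $i$ does not appear in the $t$th process before an independent standard exponential time. Let $W_0$ be the number retained, and drop word $0$ if $W_0\le1$.

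For each word now present, let $2^s$ be the largest power of two not exceeding $\min\{W_i,L\}$. Draw $w\sim\mathrm{Bin}(W_i,2^{1-s})$ and a color $c=(\alpha,\beta,\gamma)$ of $w$. Give the word the weight $a_i=2^sM/L$, where $M$ is $(\alpha+1)^2\log^2n$ rounded up to a power of two. Words with the same $(s,c)$ form a class.

**Step 3: blocks.** A *band* is a maximal collection of classes whose sizes lie in one dyadic interval and which have the same $b_j$ (for accounts) or the same $(s,a_i)$ (for words). Word $0$ forms its own class and band.

A *family* is a single letter, the set of letters in a band, or the set of classes in a band. A *block* is the product of a word family and an account family. A class in a block acts as one merged row or column.

**Step 4: decision.** In each word band, let $r=\min_i\lfloor W_i/2\rfloor$ and choose two disjoint random sets of $r$ occurrences of each word. For a block with $D$ cells, let $X$ and $X'$ be the two resulting vectors of cell counts, minus their expectations under independence. Let $\omega$ be the largest of these expectations. Reject if, for some block,
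$$
X\cdot X'>(\omega\sqrt D+1)\log^3n. \tag{1}
$$

A round that runs out of data does not reject. The test performs $\lceil4\log n\rceil$ independent rounds and rejects if any of them does. Blocks whose rows are classes compare pooled detecting points across accounts. Blocks whose rows are words look for an excess of repeated cells.

## 5 Discussion

The cost of not knowing the alternative grows as $\sqrt K$ until $K=n^{1/3}$ and then stays fixed, up to logarithms. This holds although the oracle may search over all subgraphs and our test computes only quadratic statistics. The reason is that, when the sums of squares are small, the evidence carried by cycles is negligible. What remains is carried by trees, and an invariant test can identify a leaf of a tree only by its class.

We have not determined the logarithmic factor, and our constants are not intended for practical use. We also leave open the case where both margins contain arbitrarily small probabilities. The restriction $P_{\cdot j}\ge1/n$ is used to construct balanced samples.

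## Appendix A: Conditions for Indistinguishability

Consider finitely many rows and at most $K$ columns. Each side is divided into classes, and the classes are grouped into bands. Row $i$ has weight $a_i$ and column $j$ has weight $nq_j$, where $q$ is a probability vector. Within a band, weights are equal and class sizes differ by a factor of at most two. A letter is *rare* if its weight is below $B$, and *frequent* otherwise. Blocks are as in Step 3.

Let $\nu_{ij}=a_iq_j$, let $\lambda$ be a nonnegative matrix, and set $\mu=\lambda-\nu$. We extend matrices to classes by summation. Our conditions are:

- **(A1)** $\sum_ia_i\lesssim n$, $a_i\ge1/L$, and $q_j\gtrsim1/n$.
- **(A2)** Each side has $\lesssim B$ classes and $\lesssim1$ bands. If $K\le B$, each column is a class. If $K>B$, each side has $\lesssim\sqrt B$ classes of rare letters.
- **(A3)** In every block, with $D$ cells and largest entry $\bar\nu$ of $\nu$, we have $\sum_e\mu_e^2\lesssim\bar\nu\sqrt D/L+L^{-2}$.

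Write $\mathrm E_\lambda$ for expectation when the cell counts are independent Poisson variables with means $\lambda$. A function is *class-invariant* if it is unchanged by permutations of rows and columns within classes.

**Proposition 1.** *Assume (A1)–(A3), and let $\kappa$ be large in terms of their implicit constants. Then $\mathrm E_\lambda\phi-\mathrm E_\nu\phi\to0$, uniformly over such tables and all class-invariant $\phi$ with values in $[0,1]$.*

We use two known results, besides standard tail inequalities. For a tuple $t=(e_1,\dots,e_k)$ of cells and a matrix $\rho$, write
$$
\rho(t)=\prod_l\rho_{e_l},\qquad \langle g,\rho\rangle=\frac1{k!}\sum_tg(t)\rho(t).
$$
Let $\nabla_e\phi$ be the change in $\phi$ when one observation is added to cell $e$, and let $H_k(t)=\mathrm E_\nu\nabla_{e_1}\cdots\nabla_{e_k}\phi$. For bounded $\phi$ (Last and Penrose 2018, Chapters 18–19),
$$
\mathrm E_\lambda\phi=\sum_{k\ge0}\langle H_k,\mu\rangle,\qquad \mathrm E_\nu\phi^2=\sum_{k\ge0}\langle H_k^2,\nu\rangle. \tag{2}
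$$

Next, consider independent random vectors, the $i$th of which equals the $j$th unit vector with probability $f_{ij}$ and is otherwise zero. Let $f_j=\sum_if_{ij}$. The total variation distance between their sum and a vector of independent $\mathrm{Pois}(f_j)$ variables is
$$
O\Big(\sum_{i,j}f_{ij}^2/f_j\Big), \tag{3}
$$
with an absolute constant (Roos 1999).

## Appendix B: Proofs

### B.1 Proof of Lemma 1

The joint probability of $(d,c)$ is
$$
2^{-w}\binom wd\frac{\binom{w-\alpha^2}{\gamma}\binom{\alpha^2-\beta^2}{d-\beta^2-\gamma}}{\binom{w-\beta^2}{d-\beta^2}}
=\left[\frac{2^{-w}w!}{(w-\beta^2)!}\binom{w-\alpha^2}{\gamma}\right]\left[\frac{(d-\beta^2)!}{d!}\binom{\alpha^2-\beta^2}{d-\beta^2-\gamma}\right].
$$
The right side vanishes if $d>w$. For fixed $c$, it is a function of $w$ times a function of $d$, which proves the first claim.

Outside an event of probability $2n^{-18}$, we have $|d-w/2|\le3\sqrt{w\log n}$, and so $|\beta-\alpha/\sqrt2|=O(\sqrt{\log n})$. If $w<144\log n$, then $\gamma\le w=O(\log n)$. Otherwise $d\le3w/4$, and $\gamma$ is hypergeometric with mean at most $(2\sqrt w)^2/(w/4)=16$. Chernoff's bound gives $\gamma=O(\log n)$ with the required probability. ∎

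### B.2 Proof of Proposition 1

Let $\hat\lambda$ be the mean of the four matrices obtained by averaging $\lambda$ within classes on neither side, on the rows, on the columns, and on both sides. It is a convex combination of permuted copies of $\lambda$, so it also satisfies (A3). Moreover, $\hat{\hat\lambda}\le3\hat\lambda$ entrywise.

**Lemma 2.** *There is a sequence $\epsilon_n\to0$ such that, under (A1)–(A3), every class-invariant function $g$ on $k$-tuples of cells, $k\ge1$, satisfies*
$$
\langle g,\mu\rangle^2\le\epsilon_n^k\,\langle g^2,\nu+\hat\lambda\rangle .
$$

*Proof.* **Step 1: removing letters that occur once.** A $k$-tuple has $2k$ slots. In an *extended* tuple, a slot may hold a letter or a class. To evaluate $g$ on such a tuple, replace its class entries by letters of those classes that differ from each other and from the letters already present. Invariance makes the choice irrelevant. Set $g=0$ if no choice exists. When $K\le B$, we make one exception: column entries are regarded as classes from the outset, and each always stands for its own column.

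For a set $A$ of slots holding letters, let $t^A$ be $t$ with these letters replaced by their classes. Define $\tilde g(t)=\sum_A(-1)^{|A|}g(t^A)$. Inclusion–exclusion gives $g(t)=\sum_A\tilde g(t^A)$, and hence
$$
\langle g,\mu\rangle=\frac1{k!}\sum_{t\text{ extended}}\tilde g(t)\mu(t). \tag{4}
$$
If a letter occurs exactly once in $t$, replacing it by its class changes none of the values $g(t^A)$. The terms of $\tilde g(t)$ then cancel in pairs. We may therefore restrict (4) to *admissible* tuples, those in which no letter occurs exactly once.

**Step 2: consequences of (A3).** Let $\rho=\lambda+\nu$ and $h_e=\mu_e^2/\rho_e$, so that $h_e\le\min\{|\mu_e|,\mu_e^2/\nu_e\}$. Call a block *tame* if $\bar\nu\sqrt D\ge1/L$, and *wild* otherwise. Then
$$
\sum_e\frac{\mu_e^2}{\nu_e}\lesssim\frac{\sqrt D}L\ \text{ (tame)},\qquad \sum_e\mu_e^2\lesssim\frac1{L^2}\ \text{ (wild)},\qquad \sum_eh_e\lesssim\frac{\sqrt D}L\ \text{ (both)}. \tag{5}
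$$

View an extended cell as an edge. It is a *link* if both ends are letters, and a *spoke* if exactly one is. An edge is tame or wild according to the band-by-band block containing it.

For a letter $x$, let $\ell_x$ be the sum of $h_e$ over its spokes, and let $\ell'_x$ be the same sum over its wild spokes. Let $\chi_x$ be the sum of $\mu_e^2/\nu_e$ over its tame spokes, and let $\bar\chi_x$ be the average of $\chi$ over the class of $x$.

Put $\theta=\delta/\sqrt B=\sqrt{\min\{K,B\}}/L$. In a band with $N$ letters and $G$ classes, (5) gives
$$
\ell_x\lesssim\theta,\qquad \sum_x(\ell_x+\chi_x)\lesssim\theta\sqrt N,\qquad \sum_x\ell_x'^2\lesssim\theta^2,\qquad \bar\chi_x\lesssim\frac{G\theta}{\sqrt N}. \tag{6}
$$
Since $N\lesssim nL\le B^4/\delta$, we also have
$$
\theta^4\sqrt N\lesssim\delta^3. \tag{7}
$$

Links occur only if $K>B$, in which case $L=B/\delta$. Let $h$ be the matrix of the values $h_e$ on links, and let $h_{ab}$ be its restriction to two bands of weights $a$ and $b$. These bands have $\lesssim n/a$ and $\lesssim n/b$ letters. By (A3), the Frobenius norm satisfies $\|h_{ab}\|_F^2\lesssim\sqrt{ab}/L$. Applying (5) to a single cell and to the whole block also gives $\|h_{ab}\|_F^2\lesssim n/(L^2\sqrt{ab})$. Taking the geometric mean of these bounds, and using (6), we obtain
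$$
\|h\|_F^2\lesssim\delta^{3/2},\qquad \|h_{ab}\|_F^2\lesssim\frac{\delta\sqrt{ab}}B,\qquad \|\ell_a\|^2\lesssim\delta^2\sqrt{\frac Ba}, \tag{8}
$$
where $\ell_a$ is the vector $\ell$ on the band of weight $a$.

**Step 3: a reference weight.** In an admissible tuple, call a letter a *star* if it has no links, *terminal* if it has one, and *inner* otherwise. Edges are counted with multiplicity. A star has at least two spokes and a terminal letter has at least one. Call $x$ *hidden* if all its edges are tame and one of the following holds:

- $x$ is a star with two spokes;
- $x$ is a star with three spokes and $\chi_x\le1$;
- $x$ is a rare terminal letter with one spoke, linked to a frequent inner letter.

Let $\zeta_x=\chi_x/\bar\chi_x$, with $0/0=0$. Define $\tau(t)$ as the product of $\zeta_x$ over hidden letters, of $\nu_e$ over their edges, and of $\rho_e$ over all other edges. If $\tau(t)=0$, then $\mu(t)=0$. We claim that, for an absolute constant $C$,
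$$
\frac1{k!}\sum_{t\text{ admissible}}\tilde g(t)^2\tau(t)\le C^k\langle g^2,\nu+\hat\lambda\rangle. \tag{9}
$$

We use the following fact twice. If $u$ letters of a class of size $N$ are in use and $u+v\le N$, then $v$ independent uniform letters are new and distinct with probability at least $e^{-(u+v)}$. This follows from $N(N-1)\cdots(N-l+1)\ge(N/e)^l$ for $l\le N$.

Fix the set of slots occupied by hidden letters, for which there are at most $4^k$ choices. Group together all tuples that differ only by renaming the letters in these slots, within their classes and keeping distinct letters distinct. Extend the formula for $\tau$ to the whole group by using the same slots. On a group, $\tilde g$ is constant, and so is the product of the edge factors of $\tau$, which is at most $\rho(t)$. Since $\zeta$ has average at most one on each class, the fact above shows that $\prod_x\zeta_x$ has average at most $e^{2k}$ on the group. Hence
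$$
\sum\tilde g^2\tau\le(4e^2)^k\sum\tilde g^2\rho\le(64e^2)^k\sum g^2\rho,
$$
where the last two sums run over all extended tuples. The second inequality uses $\tilde g(t)^2\le4^k\sum_Ag(t^A)^2$ and the additivity of $\rho$.

Finally, replace each class entry by an independent uniform letter of its class. When $g(t)\ne0$, this preserves $g(t)$ with probability at least $e^{-2k}$. It maps the measure $\rho$ on extended cells to a measure bounded by $4(\nu+\hat\lambda)$. This proves (9).

**Step 4: summing over admissible tuples.** Let $z=\delta^{-1/10}$. We show that
$$
Z:=\sum_{k\ge0}\frac{z^k}{k!}\sum_{t\text{ admissible}}\frac{\mu(t)^2}{\tau(t)}=O(1). \tag{10}
$$
This is a sum over multigraphs. Each has a *cost*, which is the product of its edge and hidden-letter factors divided by the factorials of its edge multiplicities. For large $n$ we have $e^{z\ell_x}\le2$ for all $x$. We bound four kinds of pieces, omitting factors that are $O(z^4)$. Since there are $\lesssim1$ bands, we may treat them separately.

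*(i) Edges between two classes.* By (5), their total cost is $\lesssim\delta$.

*(ii) Stars.* We use (6) and (7).

- Stars with at least four spokes cost $\sum\ell_x^4\lesssim\theta^4\sqrt N\lesssim\delta^3$.
- Stars with a wild spoke cost $\sum\ell'_x\ell_x\lesssim\theta^2N^{1/4}\lesssim\delta^{3/2}$.
- There are $\lesssim\theta\sqrt N$ letters with $\chi_x>1$, so their three-spoke stars cost $\lesssim\theta^4\sqrt N\lesssim\delta^3$.
- All other stars are hidden. They cost $\sum\chi_x^2/\zeta_x=\sum\chi_x\bar\chi_x\lesssim G\theta^2\lesssim\delta^2$.

*(iii) Two terminal letters linked together.* Neither is hidden. By (8), the cost is at most $\|\ell_a\|\,\|h_{ab}\|_F\,\|\ell_b\|\lesssim\delta^{5/2}$.

*(iv) A terminal letter linked to an inner letter.* For a given inner letter $y$, let $F_y$ be the total cost of a terminal letter $x$, its spokes, and its link to $y$. We bound the Euclidean norm of $F$. Let $x$ and $y$ have weights $a$ and $b$.

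- If $y$ is rare, the contribution is at most $\|h_{ab}\|_F\|\ell_a\|\lesssim\delta^{3/2}(b/B)^{1/4}\le\delta^{3/2}$.
- If $x$ is frequent, it is at most $\|h\|_F\|\ell_a\|\lesssim\delta$.
- If $x$ has several spokes or a wild spoke, it is at most $\|h\|_F\big((\sum\ell_x^4)^{1/2}+\|\ell'\|\big)\lesssim\delta$.
- If the link is wild, it is $\lesssim L^{-1}\theta N^{1/4}\le\theta^2N^{1/4}\lesssim\delta$.
- Otherwise $x$ is hidden. There are $\lesssim B^2$ frequent letters, so $\sum\mu_e^2/\nu_e$ over the relevant links is $\lesssim\sqrt{NB^2}/L=\delta\sqrt N$. The spoke and the factor $1/\zeta_x$ contribute at most $\bar\chi_x$. By (6) and (A2), even the $\ell_1$ norm of this contribution is $\lesssim\delta G\theta\lesssim\delta^2$.

After restoring the powers of $z$, the totals in (i)–(iii), $\|F\|$ and $z\|h\|_F$ are all $\lesssim z^4\delta^{3/4}$. They tend to zero if $\kappa$ is large. By the exponential series, pieces (i)–(iii) multiply $Z$ by at most $e^{o(1)}$.

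It remains to sum over the inner letters and their attachments. Let $\xi_y$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathrm E\xi_y=0$ and $\mathrm E\xi_y^d\ge2$ for $d\ge2$. Each inner letter has at least two links, and its spokes contribute $e^{z\ell_y}\le2$. Expanding the exponential below therefore shows that the remaining sum is at most
$$
\mathrm E\exp\Big(z\sum_{i,j}h_{ij}\xi_i\xi_j+\sum_yF_y\xi_y\Big),
$$
where $i$ ranges over rows and $j$ over columns. By Hoeffding's lemma, this can only increase if we replace first the row variables, and then the column variables, by $N(0,9/4)$ variables. The resulting Gaussian integral tends to one, because $z\|h\|_F\to0$ and $\|F\|\to0$. This proves (10).

Applying the Cauchy–Schwarz inequality to (4), with (9) and (10), gives the lemma with $\epsilon_n=O(1/z)$. ∎

We now prove the proposition. Lemma 2 involves $\sigma:=\nu+\hat\lambda$, whereas (2) controls $H_k$ only under $\nu$. We close this gap by using the lemma a second time.

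Let $R=\langle H_k^2,\sigma\rangle$, which is finite. Expanding $\sigma=2\nu+(\hat\lambda-\nu)$ gives
$$
R=\sum_{l=0}^k\langle g_l,\hat\lambda-\nu\rangle,\qquad g_l(t)=2^{k-l}\langle H_k(t,\cdot)^2,\nu\rangle,
$$
where $t$ is an $l$-tuple. Each $g_l$ is class-invariant. An $l$-fold difference of $\phi$ is bounded by $2^l$, so the second identity in (2) gives $0\le g_l\le4^k$. Since $\nu\le\sigma$, we also have $\langle g_l,\sigma\rangle\le2^{k-l}\binom klR\le4^kR$.

For $l\ge1$ and large $n$, Lemma 2 applied to $\hat\lambda$ yields
$$
\langle g_l,\hat\lambda-\nu\rangle^2\le(3\epsilon_n)^l\langle g_l^2,\sigma\rangle\le16^kR.
$$
Thus $R\le4^k+k4^k\sqrt R$, and so $\sqrt R\le8^k$. By (2) and Lemma 2,
$$
|\mathrm E_\lambda\phi-\mathrm E_\nu\phi|\le\sum_{k\ge1}(8\sqrt{\epsilon_n})^k\to0.\qquad∎
$$

### B.3 The Upper Bound in Theorem 1

We analyze one round with an unlimited supply of data and then bound the amount it uses. "With high probability" means with probability $1-o(1)$, uniformly in $P$ and $K$.

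**Validity.** Under a product distribution, given the word counts and classes, the accounts of the chosen occurrences are independent with distribution $q$. In a given block, outside an event of probability $n^{-8}$, Bernstein's inequality gives
$$
\|X'\|_\infty=O(\sqrt{\omega\log n}+\log n),\qquad \|X'\|^2=O((D\omega+1)\log^2n).
$$
For $\omega<1$, the second bound uses $\|X'\|^2\le\|X'\|_\infty\|X'\|_1$.

Given $X'$, the statistic $X\cdot X'$ is a sum of independent centered terms bounded by $2\|X'\|_\infty$, and its variance is at most $\omega\|X'\|^2$. It is therefore $O((\omega\sqrt D+1)\log^2n)$ outside another event of probability $n^{-8}$. A round that stays within the budget of Theorem 1 has at most $n^4$ blocks. Hence the full test has level at most $1/n$.

**The reduced table.** Now let $P\in\mathcal P_{n,K}$ be $n$-detectable, with oracle $\phi$. With high probability, every $b_j$ is within a factor of four of $nP_{\cdot j}\log^2n$. We fix a first pilot with this property. Put
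$$
\lambda'_{ij}=b_jP(i\mid j),\qquad x_i=L\sum_j\lambda'_{ij},\qquad P_i(j)=L\lambda'_{ij}/x_i .
$$
The corpus counts $W_i$ are independent $\mathrm{Pois}(x_i)$ variables. For $i\notin S$, let $f_{ij}=\lambda'_{ij}/(1+x_i)$. Write $f_j=\sum_{i\notin S}f_{ij}$ and $f=\sum_jf_j$.

Step 2 retains each occurrence of $i\notin S$ independently with probability $1/(1+x_i)$. Thus $W_0\sim\mathrm{Pois}(Lf)$, and the accounts of word $0$ have distribution $P_0(j)=f_j/f$. The reduced table is $\lambda_{ij}=a_iP_i(j)$, with null table $\nu_{ij}=a_iq_j$.

The following hold with high probability, by Chernoff bounds.

- Every $i\notin S$ has $x_i\lesssim1$, so Step 2 needs $\lesssim1$ auxiliary processes, each run for time $\lesssim1$. The round then uses $\lesssim LnP_{\cdot j}$ observations from account $j$, and a sample of size $\lesssim nL$ supplies them.
- We have $La_i\asymp W_i$ and $\sum_iW_i\lesssim nL$. This gives (A1) and $r\gtrsim La_i$.
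- Words with $2^s<L$ have $w\lesssim1$. For the other words, and for the accounts, the colored counts sum to $\lesssim n$. Hence $\alpha$ takes $\lesssim B$ values on each side, and $\lesssim\sqrt B$ values among rare letters. Lemma 1 then gives (A2).

Let $\mathcal G$ be the event that, in every block, the conditional mean $v=(r/a)\mu$ of $X$ satisfies $\|v\|^2\le2(\omega\sqrt D+1)\log^3n$. Here $a$ is the weight of the word band. Since $r\gtrsim La$, this implies (A3).

Suppose instead that a block violates this inequality. The covariance of $X$ is dominated by the diagonal matrix with entries $\omega+|v_e|$. Thus $X\cdot X'$ has mean $\|v\|^2$ and variance at most
$$
2D\omega^2+2\|v\|^2+2\omega\|v\|^2+2\|v\|^3=o(\|v\|^4).
$$
The round then rejects with high probability. It remains to show that $\mathrm P(\mathcal G^c)\ge1/3-o(1)$.

**Simulating the oracle.** We may regard $\phi$ as a function of the counts in a sample of size $\mathrm{Pois}(2n)$, at a cost of $o(1)$ in its error probabilities.

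Define a test $\phi_1$ on counts with means $\lambda'$ as follows. For each account, draw a number from $Q_c$, where $c$ is its color. Keep that many of its observations, chosen at random, or all of them if there are too few. Then apply $\phi$. Averaged over the colors, the numbers drawn are independent $\mathrm{Pois}(2nP_{\cdot j})$ variables, and with high probability there are enough observations. Hence
$$
\mathrm E[\mathrm E_{\lambda'}\phi_1]=\mathrm E_P\phi+o(1). \tag{11}
$$

Counts with means $\lambda'$ arise by keeping each observation of the corpus with probability $1/L$. Let $\mathcal F$ record the account colors, the set $S$, and the $W_i$ for $i\in S$. Given $\mathcal F$, a word $i\in S$ contributes $\mathrm{Bin}(W_i,1/L)$ draws from $P_i$. A word $i\notin S$ contributes at most one observation, which falls in account $j$ with probability $f_{ij}$. Let $\Delta$ be the total variation distance between the account totals of these last observations and independent $\mathrm{Pois}(f_j)$ variables.

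For a word of class $(s,c)$, consider a $\mathrm{Bin}(d,2^s/L)$ variable with $d\sim Q_c$. Averaged over its color, it has distribution $\mathrm{Bin}(W_i,1/L)$. Because $d\le M/\log^2n$ and $a_i=2^sM/L$, thinning couples it with a $\mathrm{Pois}(a_i)$ variable that is at least as large, except with probability $n^{-10}$.

Define a test $\phi_2$ on the reduced table by cutting each row down according to this coupling, turning each remaining occurrence of word $0$ into a new word, and applying $\phi_1$. This test is class-invariant. With high probability,
$$
\Big|\mathrm E[\phi_1(\text{thinned corpus})\mid\mathcal F]-\mathrm E[\mathrm E_\lambda\phi_2\mid\mathcal F]\Big|\le\Delta+o(1). \tag{12}
$$
The error term includes at most $1/L$ for dropping word $0$.

**The missing mass.** We claim that, outside an event of probability $o(1)$, $\mathcal G$ implies $\Delta\lesssim\delta$.

Call account $j$ *good* if $f\ge1$ and $f_j\ge\max\{fq_j/2,\ \delta L/K\}$. If $f\ge1$, then $a_0\asymp f$ with high probability. In that case, (5) for word $0$ shows that the accounts with $f_j<fq_j/2$ have $\sum f_j\lesssim\sqrt K/L\le\delta L$. In all cases, therefore, the accounts that are not good have $\sum f_j\lesssim\delta L$. Since $\sum_jf_{ij}\le1/L$, replacing their observations by independent Poisson counts, one word at a time, costs $\lesssim\delta$ in total variation.

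For the good accounts we use (3). Fix an account band $J$, with common value $q_J$ of $q_j$, and let $y_i=\sum_{j\in J}P_i(j)^2\le1$. Let $N'$ count the actual words with $W_i\in\{2,3\}$. We have
$$
\mathrm E\sum_{i\notin S}\sum_{j\in J}L^2f_{ij}^2\le\sum_ix_i^2e^{-x_i}y_i=2\,\mathrm E\sum_{i:W_i=2}y_i
$$
and, by splitting at $x_i=10\log n$,
$$
\mathrm EN'\lesssim1+\sum_ix_ie^{-x_i}=1+\mathrm E[Lf].
$$
Each of these four random sums $V$ has independent terms in $[0,1]$, so $V+1\asymp\mathrm EV+1$ with high probability.

The words counted by $N'$ fill the bands with $s=1$, where $a_i\asymp1/L$. On these bands, (A3) gives $\sum y_i\lesssim N'|J|q_J^2+1$. It follows that
$$
\sum_{i\notin S}\ \sum_{j\in J\text{ good}}\frac{f_{ij}^2}{f_j}\lesssim\frac{Lf|J|q_J^2+1}{L^2\max\{fq_J,\delta L/K\}}\le\frac1L+\frac K{\delta L^3}\lesssim\delta,
$$
because $K\le\delta^3L^3$. Summing over the bands proves the claim.

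**Conclusion.** Let $P^0$ be the product distribution with account probabilities $P_{\cdot j}$ and word probabilities proportional to $x_i$. With the same $b_j$, it gives the same joint distribution of classes and weights as $P$. Its reduced table is $\nu$, and (3) gives $\Delta=O(1/L)$. Applying (11) and (12) to $P^0$ yields
$$
\mathrm E[\mathrm E_\nu\phi_2]=\mathrm E_{P^0}\phi+o(1)\le\tfrac13+o(1).
$$
Under $P$, use (12) when $\Delta$ obeys the bound in the claim, and bound the rejection probability by one otherwise. The latter event is $\mathcal F$-measurable and lies in $\mathcal G^c$ up to probability $o(1)$. Proposition 1 now gives
$$
\tfrac23\le\mathrm P(\mathcal G^c)+\mathrm E[1_{\mathcal G}\mathrm E_\lambda\phi_2]+o(1)\le\mathrm P(\mathcal G^c)+\tfrac13+o(1).
$$
Each round therefore rejects with probability at least $1/4$, and the full test has power at least $1-1/n$. It uses $\lesssim nL$ observations and polynomial time. ∎

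### B.4 The Lower Bound in Theorem 1

Let $k=\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$, and let $l=\min\{k,\lfloor K/2\rfloor\}$. Take probability vectors $p_i\propto2k+i$ for $1\le i\le2k$ and $p'_j\propto2l+j$ for $1\le j\le2l$. Put $n'=\lfloor n/4\rfloor$. For a $k\times l$ matrix $\eta$ of signs, define
$$
P^\eta_{ij}=p_ip'_j+\varepsilon s_{ij},\qquad s_{ij}=(-1)^{i+j}\eta_{\lceil i/2\rceil,\lceil j/2\rceil},\qquad \varepsilon=\frac4{kl\sqrt{n'}}.
$$
For large $n$, this distribution belongs to $\mathcal P_{n,K}$ and has margins $p$ and $p'$.

We first show that $P^\eta$ is $n$-detectable. Use half of the sample to assign each word the index $\hat\imath$ whose probability is nearest to its observed frequency. Assign indices $\hat\jmath$ to accounts in the same way. Successive values of $p_i$ differ by order $k^{-2}$, so Chebyshev's inequality bounds each error probability by $O(k^3/n)$. The same holds for accounts. For small $c_0$, with probability at least $0.98$, at least nine tenths of the letters on each side receive the correct index.

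Let $u(i,j)=s_{\hat\imath\hat\jmath}$. Form $n'$ disjoint pairs $(I,J),(I',J')$ from the remaining observations. Reject if the average of $u(I,J)-u(I,J')$ exceeds $4/\sqrt{n'}$. This test is invariant, and the average has conditional variance at most $4/n'$. Its mean is zero under every product distribution, so the level is at most $1/4$. Under $P^\eta$, on the event above, its mean is
$$
\varepsilon\sum_{i,j}s_{ij}u(i,j)\ge4\varepsilon kl\,(2\cdot0.81-1)\ge8/\sqrt{n'}.
$$
The power is thus at least $0.98\cdot3/4>2/3$.

Now choose $\eta$ uniformly at random and compare the resulting mixture on $m$ observations with $(p\otimes p')^m$. With $\eta'$ an independent copy of $\eta$, their chi-squared divergence satisfies
$$
1+\chi^2=\mathrm E\Big(1+\varepsilon^2\sum_{a,b}\eta_{ab}\eta'_{ab}\,c_{ab}\Big)^m\le\exp\!\big(O(m^2\varepsilon^4k^3l^3)\big)=\exp\!\Big(O\Big(\frac{m^2}{n^2kl}\Big)\Big).
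$$
Here $c_{ab}=O(kl)$ is the sum of $1/(p_ip'_j)$ over the four cells governed by $\eta_{ab}$. A valid test with power $2/3$ against every $P^\eta$ forces total variation at least $1/3$, and hence $\chi^2\ge4/9$. Thus $m$ is at least a constant times $n\sqrt{kl}$, which is the stated bound. ∎
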